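# SHARP RATES FOR THE UNIFORM CONVERGENCE OF VALUE ITERATION POLICIES IN DISCOUNTED MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimizers of the value iteration algorithm are studied for Markov decision processes with nonnegative costs and discount factor $\alpha$. For a weakly continuous transition law and a $\mathbb K$-inf-compact cost, they converge uniformly on each compact set on which the optimal value function is continuous and the optimal action is unique. The main results give the rate of this convergence for systems with additive noise. If the model is convex and the cost is bounded and strongly convex in the action and the post-decision state, then the best geometric rate valid for all such models is $\max\{\alpha,\sqrt{\alpha\sigma}\}$, where $\sigma$ is the mass of the singular part of the noise. In particular, the classical bound $O(\alpha^{n/2})$ becomes $O(\alpha^n)$ whenever $\sigma<\alpha$. For noise with a density, a sharp estimate is also obtained for unbounded costs and certain nonconvex models, under Lipschitz, moment and growth conditions. No differentiability is assumed, and constraints may bind.

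## 1. Introduction

Consider an infinite horizon Markov decision process (MDP) on Borel spaces, with a nonnegative cost and the expected total discounted cost as objective function. Let $V^*$ be the optimal value function and $f^*$ a stationary optimal policy. Let $V_n$ and $f_n$ be the minimum and a minimizer at step $n$ of value iteration.

Cruz-Suárez and Montes-de-Oca [3, Theorem (3.41)] proved that $f_n\to f^*$ uniformly on compact sets when $f^*$ is unique. They assume a strongly continuous transition law, together with the continuity of the cost, of $V^*$, of every $V_n$, and of the integrals of these functions. They also require compact action sets or a strictly unbounded cost. Their theorem gives no rate.

The present paper improves that theorem in three steps.

First, for a weakly continuous transition law and a $\mathbb K$-inf-compact cost, it suffices that $V^*$ be continuous, and the optimal action unique, on the compact set in question (Theorem (3.1)). This contains the theorem of [3]. Its proof is a short argument of a familiar kind.

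The other two steps are the main contribution. They concern systems $x_{t+1}=F(x_t,a_t)+\xi_t$, the type used in the examples of [3], and they need a curvature condition. If the function to be minimized grows like the $p$-th power of the distance to its minimizer, then an error $r_n$ in the values gives directly an error $O(r_n^{1/p})$ in the policies. Theorem (4.14) replaces this by the sharp bound
$$O\big(r_n^{1/(p-1)}\big)$$
when $F$ is Lipschitz and the noise has a density. Thus, for $p=2$, the policies converge as fast as the values. Unbounded costs are allowed, subject to a moment condition. The model must either be convex, with an almost everywhere continuous density, or have a Lipschitz optimal policy.

Finally, Theorem (4.17) allows an arbitrary noise law. For convex models whose cost is bounded and strongly convex in the action and in $F$, it gives
$$\limsup_{n\to\infty}\ \sup_x|f_n(x)-f^*(x)|^{1/n}\le\max\{\alpha,\sqrt{\alpha\sigma}\},$$
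where $\sigma$ is the mass of the singular part of the noise. Theorem (6.1) shows that this constant is optimal in that class for every $\alpha$ and every $\sigma$.

Some comments on earlier work are in order.

Pointwise convergence of optimal actions goes back to Schäl [17]. For the weakly continuous models used here, it is due to Feinberg and Lewis [7, Theorem 3.6]. Stokey and Lucas [18] obtain uniform convergence for strictly concave problems on a compact state space.

For strongly concave problems, bounds of the policy error by the square root of the value error appear in [16], [13] and [11]. For value iteration they give $O(\alpha^{n/2})$. To the author's knowledge, this was the best general rate for nonsmooth problems with binding constraints. Santos [15] bounds the policy error linearly by Euler equation residuals, for smooth problems with interior solutions. For finite state spaces, Morton and Wecker [14] and Bray [2] relate the convergence of policies to that of the relative values.

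The exponent $1/(p-1)$ is known to hold when the error of the function being minimized is small in the Lipschitz norm; see [1, Proposition 4.32] and Wang, Blanchet and Glynn [19, Proposition 3.1]. A single integration against the noise provides such a bound when the density is sufficiently smooth. It does not do so for a merely continuous density, or for a law with a singular part.

The proofs below use all the iterations instead. The two-point function employed is modelled on the doubling of variables of Ishii and Lions [9] and on Korevaar's concavity function [10]. Splitting the noise into a smooth part and a small remainder is in the spirit of Doeblin and Fortet [5]. Lipschitz estimates have been propagated in a related way for Sinkhorn iterates [8].

Section 2 collects the basic facts. Section 3 treats convergence, and Section 4 its rate. Section 5 revisits the examples of [3], and Section 6 shows that the rates are sharp.

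## 2. Preliminaries

Let $(X,A,\{A(x):x\in X\},Q,c)$ be a Markov decision model. Here $X$ and $A$ are Borel spaces, $d$ is the metric of $A$, and $\mathbb K=\{(x,a):x\in X,\ a\in A(x)\}$. The transition law $Q$ is a stochastic kernel on $X$ given $\mathbb K$, and the cost is $c:\mathbb K\to[0,\infty)$. For a fixed $\alpha\in(0,1)$, put
$$V^*(x)=\inf_\pi E_x^\pi\sum_{t=0}^\infty\alpha^tc(x_t,a_t),$$
the infimum being taken over all policies. The following assumption is in force throughout.

**Assumption (2.1).**

a. The cost is $\mathbb K$-inf-compact: $\{(x,a)\in\mathbb K:x\in\varsigma,\ c(x,a)\le s\}$ is compact for every compact $\varsigma\subset X$ and every $s\in\mathbb R$.

b. $Q$ is weakly continuous: $\int u(y)Q(dy\mid\cdot,\cdot)$ is continuous on $\mathbb K$ for every bounded continuous $u$.

c. $V^*$ is finite.

**Definition (2.2).** Put $V_0=0$ and, for $n\ge1$,
$$G_n(x,a)=c(x,a)+\alpha\int V_{n-1}(y)Q(dy\mid x,a),\qquad V_n(x)=\inf_{a\in A(x)}G_n(x,a).$$
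Let $G$ be defined like $G_n$, with $V^*$ in place of $V_{n-1}$.

**Lemma (2.3)** ([6, Theorem 2]; see also [7, Theorem 3.4]). *The functions $V_n$ and $V^*$ are lower semicontinuous (l.s.c.), and $V_n\uparrow V^*$. There are stationary policies $f_n$ and $f^*$ such that, for all $x\in X$,*
$$V_n(x)=G_n(x,f_n(x)),\qquad V^*(x)=\min_{a\in A(x)}G(x,a)=G(x,f^*(x)).$$
*A stationary policy is optimal if and only if it attains the last minimum at every state.*

Fix any such $f_n$ and $f^*$. An action minimizing $G(x,\cdot)$ is called optimal at $x$. By monotone convergence, $G_n\uparrow G$. Each $G_n$ is l.s.c. on $\mathbb K$, because $c$ is l.s.c. and $V_{n-1}$ is an increasing limit of nonnegative bounded continuous functions.

Part a of the next lemma is standard. Part b is the argument of Lincoln and Rantzer [12].

**Lemma (2.4).**

a. *If $c\le M$, then $0\le V^*-V_n\le\alpha^nM/(1-\alpha)$.*

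b. *If $V^*(x)\le\gamma c(x,a)$ on $\mathbb K$ for some $\gamma>1$, then $0\le V^*-V_n\le(1-1/\gamma)^nV^*$.*

*Proof.* Part a follows from $V^*\le M/(1-\alpha)$ and $\sup(V^*-V_n)\le\alpha\sup(V^*-V_{n-1})$. For part b, suppose that $V_{n-1}\ge(1-r)V^*$ with $0<r\le1$. Then $G_n\ge(1-r)G+rc\ge(1-r+r/\gamma)V^*$, and induction applies. ∎

## 3. Uniform Convergence on Compact Sets

**Theorem (3.1).** *Let $\varsigma\subset X$ be compact. Suppose that the restriction of $V^*$ to $\varsigma$ is continuous, and that the optimal action is unique at each point of $\varsigma$. Then the restriction of $f^*$ to $\varsigma$ is continuous, and $f_n\to f^*$ uniformly on $\varsigma$.*

*Proof.* Write $f_\infty=f^*$ and $G_\infty=G$. Let $x_k\to x$ in $\varsigma$, let $n_k\to\infty$ in $\mathbb N\cup\{\infty\}$, and put $a_k=f_{n_k}(x_k)$. Since $c(x_k,a_k)\le\max_\varsigma V^*$, the pairs $(x_k,a_k)$ lie in a compact subset of $\mathbb K$.

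Let $a$ be the limit of a subsequence of $\{a_k\}$. Along that subsequence, for each fixed $j$,
$$G_j(x,a)\le\liminf_kG_j(x_k,a_k)\le\liminf_kG_{n_k}(x_k,a_k)\le\lim_kV^*(x_k)=V^*(x).$$
Letting $j\to\infty$ gives $G(x,a)\le V^*(x)$, so $a=f^*(x)$. Hence $a_k\to f^*(x)$. The choice $n_k\equiv\infty$ proves the continuity.

If the convergence were not uniform, there would be $\varepsilon>0$, $n_k\to\infty$ and $x_k\to x$ in $\varsigma$ with $d(f_{n_k}(x_k),f^*(x_k))\ge\varepsilon$. This is impossible, since both sequences of actions tend to $f^*(x)$. ∎

**Remark (3.2).** a. The hypotheses of [3, Theorem (3.41)] imply those of Theorem (3.1) for every compact $\varsigma$. Indeed, they make $\mathbb K$ closed and $c$ continuous, so the set in Assumption (2.1a) is closed. Each of the three alternatives in [3, Assumption (3.7)] places that set inside a compact set. The remaining requirements are among the hypotheses of [3], since strong continuity implies weak continuity.

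b. The continuity of $V^*$ cannot be omitted. Let $X$ consist of $\varsigma=\{0\}\cup\{1/k:k\ge1\}$ and of isolated points $(k,j)$, $1\le j\le k$. Take $A(x)=A=\{0,1\}$ and $c(x,a)=a+h(x)$, where $h(k,k)=2k\alpha^{-k}$ and $h=0$ elsewhere. Action $0$ leads from $1/k$ to $(k,1)$ with probability $1/k$. For $j<k$, both actions lead from $(k,j)$ to $(k,j+1)$. All other transitions go to $0$.

Then $Q$ is strongly continuous, $c$ and all the $V_n$ are continuous, and $f^*$ is unique. Since $G(1/k,0)=2$ and $G(1/k,1)=1$, one has $f^*(1/k)=1$. However, $f_n(1/k)=0$ for $k\ge n$.

## 4. Rate of Uniform Convergence

For a function $U$ on a convex set, write
$$\Gamma U(x,y)=U(x)+U(y)-2U\big(\tfrac{x+y}2\big).$$

**Assumption (4.1).** $X$ is a convex subset of $\mathbb R^m$, and
$$x_{t+1}=F(x_t,a_t)+\xi_t,$$
where $F:\mathbb K\to\mathbb R^m$ is continuous and the $\xi_t$ are i.i.d. with law $\nu$. The support $S$ of $\nu$ satisfies $F(x,a)+S\subset X$ for all $(x,a)\in\mathbb K$. The function $G$ is finite.

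The point $F(x,a)$ is called the post-decision state.

**Assumption (4.2).** $A$ is a subset of a Euclidean space, and $\mathbb K$ and $c$ are convex. With $\preceq$ denoting either equality or the coordinatewise order of $\mathbb R^m$, the following hold.

a. $F(\lambda k+(1-\lambda)k')\preceq\lambda F(k)+(1-\lambda)F(k')$ for $k,k'\in\mathbb K$ and $\lambda\in[0,1]$.

b. If $x\preceq y$, then $A(y)\subset A(x)$. Moreover, $c(x,a)\le c(y,a)$ and $F(x,a)\preceq F(y,a)$ for $a\in A(y)$.

When $\preceq$ is equality, a and b say only that $F$ is affine. The two cases are analogous to the convexity conditions of [4].

Under Assumptions (4.1) and (4.2), $V_n$ and $V^*$ are convex and nondecreasing for $\preceq$. Indeed, if $V_{n-1}$ has these properties, then $V_{n-1}(F(x,a)+s)$ is convex in $(x,a)$ and nondecreasing in $x$. Integration and minimization transfer the properties to $V_n$, and they pass to the limit.

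**Assumption (4.3).** There are $p\ge2$ and $\mu>0$ for which one of the following holds.

a. Assumption (4.2) is satisfied, and $\Gamma c((x,a),(y,b))\ge\mu|a-b|^p$ for all $(x,a),(y,b)\in\mathbb K$.

b. $G(x,a)-V^*(x)\ge\mu\,d(a,f^*(x))^p$ on $\mathbb K$, and $f^*$ is Lipschitz.

In both cases the optimal action is unique. Case a involves only the data of the model. Case b requires no convexity of the cost; it is a quantitative form of [3, Lemmas (3.18) and (3.29)].

**Definition (4.4).** A *weight* is a continuous function $w:\mathbb R^m\to[1,\infty)$ such that $w(y+s)\le w(y)w(s)$. A sequence of positive numbers $\{r_n\}_{n\ge0}$ is an *error bound with weight $w$ and ratio $\theta>0$* if $r_n\ge\theta r_{n-1}$ for all $n\ge1$, and there are constants $\kappa_n$ such that
$$|V^*-V_n-\kappa_n|\le r_nw\quad\text{on }X,\qquad n\ge0.$$

If $c$ is bounded and $\theta\ge\alpha$, then by Lemma (2.4a) a multiple of $\{\theta^n\}$ is an error bound with weight $1$ and ratio $\theta$.

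The next assumption is used only in Theorem (4.14). Its part b is trivial for $w\equiv1$.

**Assumption (4.5).**

a. $|F(x,a)-F(y,b)|\le L(|x-y|+d(a,b))$ on $\mathbb K$, for some constant $L$.

b. The weight $w$ satisfies $\int w^q\,d\nu<\infty$, where $q=p/(p-1)$. There is $B\ge1$ such that $w(F(x,f(x)))\le Bw(x)$ for all $x\in X$ and all $f\in\{f^*,f_1,f_2,\dots\}$.

**Notation (4.6).** a. Put $u_n=V^*-V_n$ and
$$D_n(x,y)=u_n(x)-u_n(y)-J_n(x,y),$$
where $J_n=\Gamma(V_n+V^*)$ in case (4.3a), and $J_n=0$ in case (4.3b). In both cases $J_n$ is symmetric and nonnegative, and $D_n(x,x)=0$.

b. Let $O$ be the interior of the convex hull $\operatorname{conv}S$, and let $Z=\{z:z+\operatorname{conv}S\subset X\}$. Since $X$ is convex, $Z$ is convex and contains $F(\mathbb K)$. The boundary of a convex set is Lebesgue-null, so the absolutely continuous part of $\nu$ is concentrated on $O$.

c. Let $\sigma\in[0,1]$ be the mass of the part of $\nu$ that is singular with respect to Lebesgue measure.

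d. For a weight $w$, put $W(x,y)=\max\{w(x),w(y)\}$.

**Lemma (4.7).** *Suppose that Assumptions (4.1) and (4.3) hold. For $x,y\in X$ and $n\ge1$, put*
$$a=f_n(x),\qquad b=f^*(y),\qquad z=F(x,a),\qquad z'=F(y,b).$$
*Let $R=2\Gamma c((x,a),(y,b))$ in case (4.3a), and $R=G(x,a)-V^*(x)$ in case (4.3b). Then*
$$D_n(x,y)+R\le\alpha\int D_{n-1}(z+s,z'+s)\,\nu(ds).\tag{4.8}$$

*Proof.* All the integrals below are finite, because $G$ is finite and, in case a, $V_{n-1}$ and $V^*$ are convex.

In case a, let $(\bar x,\bar a)$ be the midpoint of $(x,a)$ and $(y,b)$, and let $\bar z=(z+z')/2$. Expanding the definition gives
$$\tfrac12D_n(x,y)=V_n(\bar x)+V^*(\bar x)-V_n(x)-V^*(y).\tag{4.9}$$
The action $\bar a$ is admissible at $\bar x$, and $F(\bar x,\bar a)\preceq\bar z$. Using this action in both problems yields
$$V_n(\bar x)+V^*(\bar x)\le2c(\bar x,\bar a)+\alpha\int(V_{n-1}+V^*)(\bar z+s)\,\nu(ds).$$
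On the other hand,
$$V_n(x)+V^*(y)=c(x,a)+c(y,b)+\alpha\int[V_{n-1}(z+s)+V^*(z'+s)]\,\nu(ds).$$
Subtract, and apply (4.9) with index $n-1$ to the integrand. This gives (4.8).

In case b,
$$u_n(x)+R=G(x,a)-G_n(x,a)=\alpha\int u_{n-1}(z+s)\,\nu(ds),$$
while
$$u_n(y)\ge G(y,b)-G_n(y,b)=\alpha\int u_{n-1}(z'+s)\,\nu(ds).$$
Subtraction again gives (4.8). ∎

**Lemma (4.10).** *Suppose that Assumption (4.1) holds. Let $w$ be a weight, and let $\varphi$ be a Lipschitz function with compact support in $O$. There is a constant $C_\varphi$ such that*
$$\Big|\int[u(z+s)-u(z'+s)]\varphi(s)\,ds\Big|\le C_\varphi\,r\,W(z,z')\,|z-z'|$$
*whenever $z,z'\in Z$, $u$ is Borel on $X$, and $|u-\kappa|\le rw$ for some constant $\kappa$.*

*Proof.* Let $E$ be the support of $\varphi$. The integral equals
$$\int_X(u(v)-\kappa)[\varphi(v-z)-\varphi(v-z')]\,dv.$$
The bracket is at most $\operatorname{Lip}(\varphi)|z-z'|$ in absolute value, and it vanishes outside $(z+E)\cup(z'+E)$. Since $\int_{z+E}w\le w(z)\int_Ew$, and likewise for $z'$, one may take $C_\varphi=2\operatorname{Lip}(\varphi)\int_Ew$. ∎

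The next lemma deals with an arbitrary noise law. The difficulty is that an integrable density need not dominate any nonzero nonnegative continuous function.

**Lemma (4.11).** *Suppose that Assumptions (4.1) and (4.3a) hold and that $c$ is bounded. For every $\tau>\sigma$ and $\eta>0$ there is a constant $C$, independent of $n$, with the following property. If $D_n\le\rho$ on $X\times X$, and $|u_n-\kappa|\le r$ on $X$ for some constant $\kappa$, then for all $z,z'\in Z$,*
$$\int D_n(z+s,z'+s)\,\nu(ds)\le\tau\rho+Cr|z-z'|+\eta|z-z'|^2.$$

*Proof.* Note that $\rho\ge D_n(x,x)=0$. The claim is therefore obvious for $\tau\ge1$. Assume $\tau<1$, and fix $\tau'\in(\sigma,\tau)$.

Let $\Delta$ be the density of the absolutely continuous part of $\nu$. Choose $N>0$ and a compact set $\Omega\subset O$ such that $g=\min\{\Delta,N\}1_\Omega$ has integral at least $1-\tau'$. Choose a smooth $\chi\ge0$, with compact support in $O$, that equals $1$ on a neighborhood of $\Omega$.

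Put $h=z'-z$ and $v(s)=u_n(z+s)-u_n(z'+s)$. The measure $\nu-g\,ds$ is nonnegative and has mass at most $\tau'$. Since $J_n\ge0$,
$$\int D_n(z+s,z'+s)\,\nu(ds)\le\tau'\rho+\int v(s)g(s)\,ds.\tag{4.12}$$

For an integer $k\ge1$, let $z_i=z+ih/k$, $0\le i\le k$. These points belong to $Z$. The hypothesis and the symmetry of $J_n$ give $|u_n(x)-u_n(y)|\le\rho+J_n(x,y)$ on $X\times X$. Hence
$$|v(s)|\le k\rho+\sum_{i=1}^kJ_n(z_{i-1}+s,z_i+s),\qquad s\in O.\tag{4.13}$$

Let $U=V_n+V^*$ and $\bar z_i=(z_{i-1}+z_i)/2$. A change of variables gives
$$\int J_n(z_{i-1}+s,z_i+s)\chi(s)\,ds=\int_XU(y)\,[\chi(y-z_{i-1})+\chi(y-z_i)-2\chi(y-\bar z_i)]\,dy.$$
The bracket is bounded by $\|D^2\chi\|_\infty|h|^2/(4k^2)$, and its support has measure at most three times that of the support of $\chi$. Also $0\le U\le2\sup c/(1-\alpha)$. Thus the integral is at most $C_\chi|h|^2/k^2$, where $C_\chi$ is independent of $n,k,i,z,z'$.

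Now fix $k$ so that $NC_\chi/k\le\eta$. Then choose a mollification $\varphi$ of $g$, supported in $\{\chi=1\}$, such that $k\|g-\varphi\|_1\le\tau-\tau'$. Both $g$ and $\varphi$ take values in $[0,N]$, so $|g-\varphi|\le N\chi$. By Lemma (4.10) with $w\equiv1$, and by (4.13),
$$\int vg\le\Big|\int v\varphi\Big|+\int|v|\,|g-\varphi|\le C_\varphi r|h|+(\tau-\tau')\rho+\eta|h|^2.$$
Substitution in (4.12) completes the proof. ∎

The two main theorems can now be proved.

**Theorem (4.14).** *Suppose that Assumptions (4.1), (4.3) and (4.5) hold, and that $\nu$ has a density $\Delta$. In case (4.3a), suppose also that $\Delta$ is continuous Lebesgue-almost everywhere. Let $\{r_n\}$ be an error bound with weight $w$ and any ratio $\theta>0$. Then there is a constant $C$ such that*
$$d(f_n(x),f^*(x))\le C\,\big(r_nw(x)\big)^{1/(p-1)},\qquad x\in X,\ n\ge1.$$

*Proof.* Use the notation of Lemma (4.7). Put $t=|a-b|$ in case a, and $t=d(a,f^*(x))$ in case b. In both cases
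$$R\ge\mu t^p,\qquad|z-z'|\le L_1(|x-y|+t),$$
with $L_1=L$ in case a and $L_1=L(1+\operatorname{Lip}f^*)$ in case b. If $y=x$, then $t=d(f_n(x),f^*(x))$.

Fix $\tau>0$ such that $\tau BL_1\le\theta/2$ and $\tau B^q\le\theta^q/2$. Choose a Lipschitz function $\varphi$, with compact support in $O$, such that
$$\int|\Delta-\varphi|\,w^q\,ds\le\tau.$$
This is possible because such functions are dense in $L^1(O,w^q\,ds)$.

In case a one may require in addition that $0\le\varphi\le\Delta$ almost everywhere. Indeed, the l.s.c. envelope of $\Delta$, multiplied by $1_O$, equals $\Delta$ almost everywhere. It is an increasing limit of nonnegative Lipschitz functions with compact support in $O$, and dominated convergence applies.

Numbers $\rho_n,\ell_n\ge0$ will be constructed so that, for all $x,y\in X$,
$$D_n(x,y)\le\rho_nW(x,y)^q+\ell_nW(x,y)|x-y|.\tag{4.15}$$
For $n=0$ take $\rho_0=2r_0$ and $\ell_0=0$. Suppose that (4.15) holds for $n-1$, and abbreviate $W=W(x,y)$. By Assumption (4.5b),
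$$W(z,z')\le BW,\qquad W(z+s,z'+s)\le BWw(s).$$

In (4.8), write $\Delta=\varphi+(\Delta-\varphi)$. The integral against $\varphi$ is bounded by Lemma (4.10) applied to $u_{n-1}$; in case a this uses $\varphi\ge0$ and $J_{n-1}\ge0$. The integral against $\Delta-\varphi$ is bounded by (4.15). In case a this uses $\Delta-\varphi\ge0$. In case b, $D_{n-1}$ is antisymmetric, so (4.15) also bounds $|D_{n-1}|$. Since $\alpha<1$ and $w\le w^q$, it follows that
$$D_n(x,y)+\mu t^p\le\tau B^q\rho_{n-1}W^q+B(C_\varphi r_{n-1}+\tau\ell_{n-1})W|z-z'|.$$

By Young's inequality there is $C_1=C_1(p,\mu)$ such that $\lambda t\le\frac\mu2t^p+C_1\lambda^q$ for all $\lambda,t\ge0$. Define
$$\ell_n=BL_1(C_\varphi r_{n-1}+\tau\ell_{n-1}),\qquad\rho_n=\tau B^q\rho_{n-1}+C_1\ell_n^q.$$
Then
$$D_n(x,y)+\tfrac\mu2t^p\le\rho_nW^q+\ell_nW|x-y|,\tag{4.16}$$
which proves (4.15) for $n$.

By the choice of $\tau$ and the inequality $r_n\ge\theta r_{n-1}$,
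$$\frac{\ell_n}{r_n}\le\frac12\,\frac{\ell_{n-1}}{r_{n-1}}+\frac{BL_1C_\varphi}\theta,\qquad\frac{\rho_n}{r_n^q}\le\frac12\,\frac{\rho_{n-1}}{r_{n-1}^q}+C_1\Big(\frac{\ell_n}{r_n}\Big)^q.$$
Hence both sequences of quotients are bounded. Taking $y=x$ in (4.16) gives
$$\tfrac\mu2\,d(f_n(x),f^*(x))^p\le\rho_nw(x)^q.$$
The result follows because $q/p=1/(p-1)$. ∎

**Theorem (4.17).** *Suppose that Assumptions (4.1) and (4.2) hold, that $c$ is bounded, and that for some $\mu>0$ and all $(x,a),(y,b)\in\mathbb K$,*
$$\Gamma c((x,a),(y,b))\ge\mu\big(|a-b|^2+|F(x,a)-F(y,b)|^2\big).\tag{4.18}$$
*The law $\nu$ is arbitrary. Put $\delta_n=\sup_{x\in X}|f_n(x)-f^*(x)|$.*

a. *If $\{r_n\}$ is an error bound with weight $1$ and ratio $\theta>\sqrt{\alpha\sigma}$, then $\delta_n=O(r_n)$.*

b. *One has $\limsup_n\delta_n^{1/n}\le\max\{\alpha,\sqrt{\alpha\sigma}\}$. If $\sigma<\alpha$, then $\delta_n=O(\alpha^n)$.*

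*Proof.* Assumption (4.3a) holds with $p=2$. Choose $\tau>\sigma$ with $\alpha\tau<\theta^2$, and let $C$ be given by Lemma (4.11) with $\eta=\mu$. Define
$$\rho_0=2r_0,\qquad\rho_n=\alpha\tau\rho_{n-1}+\frac{C^2r_{n-1}^2}{4\mu}.$$
Then $D_0\le\rho_0$. Suppose that $D_{n-1}\le\rho_{n-1}$. Lemmas (4.7) and (4.11), together with (4.18), give
$$D_n(x,y)+2\mu|f_n(x)-f^*(y)|^2\le\alpha\tau\rho_{n-1}+Cr_{n-1}|z-z'|-\mu|z-z'|^2\le\rho_n.$$
Thus $D_n\le\rho_n$ for all $n$, and the choice $y=x$ yields $2\mu\delta_n^2\le\rho_n$. Finally,
$$\frac{\rho_n}{r_n^2}\le\frac{\alpha\tau}{\theta^2}\,\frac{\rho_{n-1}}{r_{n-1}^2}+\frac{C^2}{4\mu\theta^2},$$
so $\rho_n/r_n^2$ is bounded. This proves a.

For b, apply a to a multiple of $\{\theta^n\}$, with any $\theta\ge\alpha$ such that $\theta>\sqrt{\alpha\sigma}$. If $\sigma<\alpha$, then $\theta=\alpha$ is allowed. ∎

**Remark (4.19).** Condition (4.18) holds if $F$ is Lipschitz and $c$ is strongly convex in $(x,a)$. It also holds if $F(x,a)=a$ and $c(x,a)-\varepsilon|a|^2$ is convex for some $\varepsilon>0$. The latter is the usual setting in which the action is the post-decision state.

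## 5. Examples

The three systems of [3, Section 4] are considered in turn.

**Example (5.1).** In the inventory model,
$$x_{t+1}=[x_t+a_t-\xi_t]^+,\qquad X=[0,M],\qquad A(x)=[0,M-x],$$
with i.i.d. demands $\xi_t\ge0$. Let $c$ be continuous, convex and nondecreasing in $x$.

Take as a new state the stock level before truncation, $x\in(-\infty,M]$. The admissible actions form the set $[0,M-x^+]$, the cost is $\tilde c(x,a)=c(x^+,a)$, the post-decision state is $F(x,a)=x^++a$, and the noise is $-\xi_t$. The value functions and minimizers are the original ones evaluated at $x^+$. Assumptions (2.1), (4.1) and (4.2) hold with the usual order. By monotonicity,
$$\Gamma\tilde c((x,a),(y,b))\ge\Gamma c((x^+,a),(y^+,b)).$$

If $c$ is strongly convex in $(x,a)$, this implies (4.18). Therefore
$$\sup_{0\le x\le M}|f_n(x)-f^*(x)|=O(\alpha^n)$$
for every demand law with $\sigma<\alpha$. For instance, the demand may vanish with any probability less than $\alpha$ and otherwise have an arbitrary density.

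Suppose instead only that $c(x,a)-\varepsilon a^2$ is convex for some $\varepsilon>0$, as with linear holding costs and quadratic production costs. Then Theorem (4.14), with $w\equiv1$, gives the same rate for every almost everywhere continuous demand density.

**Example (5.2).** Let $X=A=A(x)=\mathbb R$ and $x_{t+1}=\beta_1x_t+\beta_2a_t+\xi_t$, with $\beta_2\ne0$. Suppose that $\xi_0$ has an almost everywhere continuous density and a finite fourth moment. Let $c(x,a)-\varepsilon a^2$ be convex for some $\varepsilon>0$, and let $c$ lie between two positive multiples of $1+x^2+a^2$. Nonsmooth costs such as $1+x^2+a^2+|a|$ are included.

The policy $a=-\beta_1x/\beta_2$ shows that $V^*(x)\le C(1+x^2)$. Hence $V^*\le\gamma c$ for some $\gamma>1$. Since $c(x,f(x))\le V^*(x)$ for $f=f_n$ and $f=f^*$, these policies are bounded by a common multiple of $1+|x|$. Thus Assumption (4.5) holds with $p=2$ and $w(x)=(1+|x|)^2$. Lemma (2.4b) and Theorem (4.14) give
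$$|f_n(x)-f^*(x)|\le C(1+|x|)^2(1-1/\gamma)^n.$$

**Example (5.3).** Let $X=A=A(x)=\mathbb R$,
$$x_{t+1}=x_t+a_t^2+\xi_t,\qquad c(x,a)=e^x+2a^4+a+1.$$
Suppose that $\xi_0$ has a continuous density and that $\alpha k<1$, where $k=Ee^{\xi_0}$.

Here $c(x,0)\le2$ for $x\le0$. So the cost is not strictly unbounded, contrary to [3, Remark (4.20)], and the theorem of [3] does not apply. Assumption (2.1) does hold, since the policy $a\equiv0$ gives
$$V^*(x)\le\frac{e^x}{1-\alpha k}+\frac1{1-\alpha}.$$

The functions $V_n$ and $V^*$ are nondecreasing, and $2a^4+a>0$ outside $[-1,0]$. Every action outside $[-1,0]$ is therefore strictly worse than $0$. Restricting $A$ to $[-1,0]$ changes neither the values nor the minimizers. After this restriction, Assumptions (4.1) and (4.3a) hold with $p=4$ and $\mu=1/4$. In particular, $f^*$ is unique, and $V^*$ is convex and hence continuous. Theorem (3.1) gives uniform convergence on compact sets.

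Suppose also that $Ee^{4\xi_0/3}<\infty$. Then Assumption (4.5) holds with $L=2$, $w(x)=1+e^x$ and $B=e$. Since $c(x,a)\ge e^x+5/8$, Lemma (2.4b) applies with
$$\gamma=\max\Big\{\frac1{1-\alpha k},\ \frac8{5(1-\alpha)}\Big\}.$$
Theorem (4.14) yields
$$|f_n(x)-f^*(x)|\le C(1+e^x)^{1/3}(1-1/\gamma)^{n/3}.$$

## 6. Remarks on the Sharpness of the Rates

**Theorem (6.1).** *Let $\alpha\in(0,1)$, $\sigma\in[0,1]$ and $\theta<\max\{\alpha,\sqrt{\alpha\sigma}\}$. There is a model satisfying the hypotheses of Theorem (4.17), with compact intervals $X$ and $A$ and with singular mass $\sigma$, for which $\limsup_n\delta_n^{1/n}>\theta$.*

*Proof.* For $\varepsilon>0$ and $\gamma\in\{\alpha,1\}$, define
$$\beta_1=\varepsilon,\qquad\beta_{n+1}=\varepsilon+\gamma\frac{\beta_n}{1+\beta_n},\qquad g_n=\frac1{1+\beta_n}-\frac1{1+\beta_{n+1}}.$$
The sequence $\{\beta_n\}$ increases strictly to a limit $\beta\le1+\varepsilon$, and $\beta^2/(1+\beta)\le\varepsilon$. Thus $\beta\to0$ as $\varepsilon\to0$. Since $\beta_{n+2}-\beta_{n+1}=\gamma g_n$, one has $g_{n+1}\ge\gamma(1+\beta)^{-2}g_n$. Hence
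$$g_n\ge g_1\big[\gamma(1+\beta)^{-2}\big]^{n-1},\qquad g_1>0.\tag{6.2}$$

Two models will be used. In both, $A(x)=A$, $F(x,a)=a$, and $c(x,a)-\varepsilon a^2$ is continuous and convex. So the hypotheses of Theorem (4.17) hold.

For the first model, take $\gamma=\alpha$ and
$$X=[-1,1],\qquad A=\Big[-\frac1{1+\varepsilon},\frac1{1+\varepsilon}\Big],\qquad c(x,a)=(x-a)^2+\varepsilon a^2.$$
Let the noise be $0$ with probability $\sigma$, and otherwise uniform on $[-\frac\varepsilon{1+\varepsilon},\frac\varepsilon{1+\varepsilon}]$. By induction, up to additive constants,
$$G_n(x,a)=(x-a)^2+\beta_na^2,\qquad V_n(x)=\frac{\beta_nx^2}{1+\beta_n}.$$
The minimizer is $f_n(x)=x/(1+\beta_n)$, which is admissible because $\beta_n\ge\varepsilon$. Consequently,
$$\delta_n+\delta_{n+1}\ge f_n(1)-f_{n+1}(1)=g_n.$$
By (6.2), $\limsup_n\delta_n^{1/n}\ge\alpha(1+\beta)^{-2}$.

For the second model, suppose that $\sigma>0$. Take $\gamma=1$, $\lambda=(\alpha\sigma)^{-1/2}>1$, and
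$$X=[-2,1],\qquad A=[0,1],\qquad c(x,a)=\big([\lambda x-a]^+\big)^2+\varepsilon a^2.$$
Let the noise be $0$ with probability $\sigma$, and otherwise uniform on $[-2,-1]$. Every $V_n$ vanishes on $[-2,0]$, so
$$G_n(x,a)=c(x,a)+\alpha\sigma V_{n-1}(a).$$
It is claimed that
$$f_n(x)=\frac{\lambda x}{1+\beta_n},\qquad V_n(x)=\frac{\lambda^2\beta_nx^2}{1+\beta_n}\qquad\text{for }0\le x\le\lambda^{-n}.\tag{6.3}$$

Indeed, by $V_0=0$ or by the induction hypothesis,
$$G_n(x,a)=([\lambda x-a]^+)^2+\beta_na^2\qquad\text{for }0\le a\le\lambda^{1-n}.$$
The minimizer of this expression over $a\ge0$ is $\lambda x/(1+\beta_n)<\lambda^{1-n}$. It is thus a local minimizer of $G_n(x,\cdot)$ on $A$. By strict convexity it is the unique global minimizer, and (6.3) follows.

Evaluating $f_n-f_{n+1}$ at $x=\lambda^{-n-1}$ gives $\delta_n+\delta_{n+1}\ge\lambda^{-n}g_n$. By (6.2), $\limsup_n\delta_n^{1/n}\ge\sqrt{\alpha\sigma}\,(1+\beta)^{-2}$.

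For small $\varepsilon$, one of the two models has the required property. ∎

**Remark (6.4).** In the second model, value iteration is a contraction of modulus $\alpha\sigma$, so $\sup(V^*-V_n)=O((\alpha\sigma)^n)$. The policies converge at nearly the square root of that rate. Hence the density hypothesis of Theorem (4.14) cannot be dropped. The case $\sigma=1$ shows that the classical rate $\sqrt\alpha$ is optimal for deterministic problems.

**Remark (6.5).** The exponent $1/(p-1)$ in Theorem (4.14) is sharp for every $p\ge2$. Let $X=[-4,4]$, $A(x)=A=[-1,1]$ and $F(x,a)=x/2+a$, with noise uniform on $[-1,1]$. Put $\beta=2/(2-\alpha)$ and
$$c(x,a)=6+x+|a|^p-\alpha\beta a.$$
Assumption (4.3a) holds with $\mu=2^{1-p}$.

By induction, $V_n$ is affine with slope $\beta-\beta(\alpha/2)^n$. So $r_n=4\beta(\alpha/2)^n$ is an error bound with weight $1$. The policy $f_n$ minimizes $|a|^p-r_na/2$, and $f^*=0$. Therefore
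$$f_n-f^*=\big(r_n/(2p)\big)^{1/(p-1)}.$$

**Remark (6.6).** In [3], the number of iterations after which $f_n$ is within $\varepsilon$ of $f^*$ on a compact set is interpreted as an extended forecast horizon. Under the hypotheses of Theorem (4.17) with $\sigma<\alpha$, this number is at most
$$\frac{\log(1/\varepsilon)}{\log(1/\alpha)}+O(1)\qquad\text{as }\varepsilon\to0,$$
uniformly on $X$. The leading term is half of the one given by the square root bound.
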